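\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TC}{TC}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
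\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Second-order rate regions of classical--quantum\\ multiple-access channels with identifiable senders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several senders transmit classical messages to one receiver through a memoryless channel with quantum outputs. The capacity region describes the message lengths to first order in the blocklength $n$. We study the term of order $\sqrt n$ at a fixed average error probability, for finite input alphabets, a finite-dimensional output, and any fixed number of senders. We show that a multivariate Gaussian approximation, with an explicit dispersion matrix, is achievable for every such channel. We prove a matching converse for arbitrary codes under two conditions. First, the average output state determines each sender's input distribution, as it does whenever the output states are linearly independent. Second, the rates are within $O(n^{-1/2})$ of maximizing a weighted sum with strictly positive weights. Corner points and nonunique optimal inputs are included. The information densities of different error events need not commute, but their mean commutators vanish whenever the events are active together. A polynomial in these densities modifies the output states so that a packing bound with large constants gives the exact limiting error. The converse extracts, from any code at such rates with nonvanishing success probability, a subcode whose fluctuations match those of a random constant-composition code.
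\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}
Winter determined the capacity region of the classical--quantum multiple-access channel~\cite{Winter}, and Ahlswede and Cai gave a strong converse~\cite{AC}. Decoding all messages with one measurement took longer to understand. Fawzi \emph{et al.} treated two senders~\cite{FHSSW}, and Sen treated any number~\cite{Sen}. Wilde recently reduced Sen's method to a deterministic packing bound for arbitrary states indexed by message tuples~\cite{Wilde}.

The next question is how far a code of length $n$ must back off from the boundary of the region to have error probability $\eps$. For one sender, the best message length is $nC+\sqrt{nV}\,\Phi^{-1}(\eps)+o(\sqrt n)$~\cite{TT}, a formula that rests on second-order hypothesis testing~\cite{Li,TH}. For several senders, Wilde asks for achievable terms of order $\sqrt n$ and for converses, particularly at corners~\cite[Section~11.2]{Wilde}. His one-shot bounds turn a testing error $\eps$ into a decoding error of order $\eps^{1/k}$ for $k$ senders, so they do not directly give the coefficient of $\sqrt n$. The information-spectrum formulas of Kubo and Nagaoka~\cite{KN} concern first-order rates.

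The converse is difficult even for classical outputs. Gaussian inner bounds have long been known~\cite{TK,SMG}, and Kosut proved an outer bound of order $\sqrt n$~\cite{Kosut}. Sharp results appeared in 2026, for the corners of the Gaussian channel~\cite{Tan} and for the maximum weighted sum rate of discrete channels~\cite{WSR}. We know of no corresponding result for quantum outputs.

\subsection{Summary of contributions}
We define a dispersion matrix $V$, indexed by the nonempty sets of senders, and an associated Gaussian success probability. Theorem~\ref{thm:main} shows that this probability is achievable for every finite classical--quantum multiple-access channel, up to a change of $o(\sqrt n)$ in the message lengths.

The same theorem shows that no code does better, provided that the senders are \emph{identifiable} and that the message lengths come within $O(\sqrt n)$ of maximizing a weighted sum with strictly positive weights. Identifiability holds whenever the output states are linearly independent. It therefore holds for almost every channel with at most $d^2$ input tuples, where $d$ is the output dimension. It also holds for finite coherent-state constellations with distinct received amplitudes.

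Two consequences are explicit. For an identifiable channel whose sum-rate faces are nondegenerate, the largest total message length is
\begin{equation}\label{eq:intro}
 nC+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+o(\sqrt n),
\end{equation}
where $C$ is the sum capacity and $V_\eps$ is an extremal mutual-information variance (Corollary~\ref{cor:sum}). When the optimal input for the given weights is unique and all rates are positive, we obtain the whole second-order region, including at corners (Corollary~\ref{cor:region}).

The proof has a quantum part and a classical part. The quantum part solves a second-order testing problem with several alternatives at once. Its device is to apply a polynomial in the information densities to the square root of the output state. A polynomial can approximate the indicator of the success event, yet each of its terms changes only boundedly many channel uses. All false-acceptance probabilities therefore remain controlled. The classical part determines how independent codebooks interact in an arbitrary near-optimal code.

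\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects notation and cited facts. Section~\ref{sec:problem} states the results and explains the two obstructions. Sections~\ref{sec:testing} and~\ref{sec:clt} prove the quantum and classical limit theorems, each of which is used in both directions. Section~\ref{sec:direct} proves achievability, Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:cor} derives the corollaries. Section~\ref{sec:relation} discusses earlier work and scope, and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminary facts}\label{sec:prelim}

\subsection{Conventions}
Logarithms have base two. The logarithm of a positive semidefinite operator is taken on its support and is zero on its kernel. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean or Hilbert--Schmidt norm. The standard normal distribution function is $\Phi$.

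The letters $S,T$ denote nonempty subsets of $[k]=\{1,\dots,k\}$. For $r\in\R^k$, put $r(S)=\sum_{i\in S}r_i$. The all-ones vector is $\one$. Implied constants do not depend on $n$, and $\tO(b_n)$ means $O(b_n\log^c n)$ for some constant $c$. We often suppress the dependence of a sequence on $n$.

\subsection{Three cited results}
For message tuples $m\ne\ell$, let $S(m,\ell)=\{i:m_i\ne\ell_i\}$.

\begin{fact}[Deterministic packing; {\cite[Corollary~6.6]{Wilde}}]\label{fact:packing}
Let $M=\prod_iM_i$. For $m\in\prod_i[M_i]$, let $\tau_m\ge0$ act on a finite-dimensional space with $\Tr\tau_m\le4$, and let $\Theta_{S,m}$ be projectors. For every $0<\delta<1$ there is a measurement $(\Lambda_m)_m$ such that
\begin{multline}\label{eq:packing}
 \frac1M\sum_m\Tr[(I-\Lambda_m)\tau_m]\le4\sqrt{k\delta}
 +\Bigl(\frac2\delta\Bigr)^k\frac1M\sum_{m,S}\Tr[(I-\Theta_{S,m})\tau_m]\\
 +\frac1M\sum_m\sum_{\ell\ne m}\Tr[\Theta_{S(m,\ell),\ell}\,\tau_m].
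\end{multline}
\end{fact}
This form follows by applying the cited corollary with prior proportional to $\Tr\tau_m$ and multiplying by $M^{-1}\sum_m\Tr\tau_m$.

\begin{fact}[Markov states; \cite{HJPW}]\label{fact:markov}
If $I(A;A'|C)_\omega=0$, then $\log\omega_{ACA'}+\log\omega_C-\log\omega_{AC}-\log\omega_{CA'}$ annihilates the support of $\omega_{ACA'}$.
\end{fact}
Indeed, the structure theorem of~\cite{HJPW} gives $\omega=\bigoplus_jq_j\,\omega_{AL_j}\otimes\omega_{R_jA'}$ for a decomposition $C=\bigoplus_jL_j\otimes R_j$. On the support of each block, the four logarithms expand into terms that cancel.

\begin{fact}[Marton's inequality; \cite{Marton}]\label{fact:marton}
Let $P$ and $q$ be laws on words of length $n$, with $q$ a product law. They have a coupling whose expected Hamming distance is at most $\sqrt{nD(P\Vert q)}$.
\end{fact}

We also use the inequalities of Pinsker, Hoeffding, McDiarmid, and Efron--Stein~\cite{BLM}, and the gentle-measurement bound $\|\rho-\sqrt E\rho\sqrt E\|_1\le2\sqrt{1-\Tr[E\rho]}$.

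\section{The problem and the two obstructions}\label{sec:problem}

\subsection{Channel, codes, and dispersion matrix}
Fix $k\ge2$ and finite alphabets $\cX_i$. The channel maps $x\in\cX=\prod_i\cX_i$ to a state $\rho_x$ on a system $B$ of dimension $d$. A code of length $n$ assigns a word in $\cX_i^n$ to each of the $M_i$ messages of Sender~$i$ and specifies a measurement $(\Lambda_m)_m$ on $B^n$. Its success probability is averaged over uniform message tuples. We write $s^*_n(M_1,\dots,M_k)$ for the largest success probability.

Let $\cP$ be the compact set of product distributions on $\cX$. For $p\in\cP$, define
\begin{equation}
 \sigma^p_S(x)=\sum_{y_S}p_S(y_S)\rho_{y_S,x_{S^c}},\qquad
 \iota^p_S(x)=\log\rho_x-\log\sigma^p_S(x),\qquad
 D^p_S(x)=\Tr[\rho_x\iota^p_S(x)].
\end{equation}
The state $\sigma_S^p(x)$ depends on $x$ only through $x_{S^c}$. For $X\sim p$, the mean
\[
 I_S(p)=\E D_S^p(X)=I(X_S;B|X_{S^c})
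\]
is the first-order bound on the rates of the senders in $S$. We set $\iota_\varnothing=0$ and $I_\varnothing=0$.

Fluctuations come from the output and from the inputs. Put
\begin{align}
 K^p(x)_{S,T}&=\Tr[\rho_x\iota^p_S(x)\iota^p_T(x)]-D^p_S(x)D^p_T(x),\qquad K(p)=\E K^p(X),\label{eq:K}\\
 J(p)&=\Cov\bigl(D^p(X)\bigr)-\sum_{i=1}^k\Cov\bigl(\E[D^p(X)\mid X_i]\bigr),\label{eq:J}
\end{align}
where $D^p=(D_S^p)_S$. The matrix $K(p)$ is a complex Gram matrix. The matrix $J(p)$ is the covariance of the part of $D^p(X)$ orthogonal to all functions of a single sender. The \emph{dispersion matrix} is the real positive semidefinite matrix
\begin{equation}\label{eq:V}
 V(p)=\operatorname{Re}K(p)+J(p).
\end{equation}

Time sharing is described by a probability measure $\pi$ on $\cP$. We write $I_S(\pi)$, $K(\pi)$, $J(\pi)$, and $V(\pi)$ for the averages over $\pi$. For $r\in\R^k$, the Gaussian success probability is
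\begin{equation}\label{eq:Gamma}
 \Gamma_n(r)=\sup_\pi\ \Pr\bigl\{nI_S(\pi)+\sqrt n\,Z_S\ge r(S)\text{ for all }S\bigr\},
 \qquad Z\sim N(0,V(\pi)).
\end{equation}
For weights $\mu\in(0,\infty)^k$, let
\begin{equation}\label{eq:Cmu}
 I_\mu(p)=\int_0^\infty I_{\{i:\,\mu_i>u\}}(p)\,du,\qquad C_\mu=\max_{p\in\cP}I_\mu(p).
\end{equation}
By the greedy formula for polymatroids, $C_\mu$ is the maximum of $\mu\cdot R$ over the capacity region.

\begin{definition}\label{def:ident}
The channel is \emph{identifiable} if, for every $i$ and every $a\in\cX_i$, there is a Hermitian operator $O_{i,a}$ such that $\Tr[O_{i,a}\rho_x]$ equals $1$ when $x_i=a$ and $0$ otherwise.
\end{definition}
Equivalently, for every joint distribution $P$, the state $\sum_xP(x)\rho_x$ determines the single-sender marginals of $P$. Linear independence of the operators $\rho_x$ is sufficient.

\subsection{The coding theorem}
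\begin{theorem}[Second-order coding theorem]\label{thm:main}
Consider any sequence of message sizes, let $r_n=(\log M_1,\dots,\log M_k)$ at blocklength $n$, and fix $\eta>0$.
\begin{enumerate}
\item[(a)] For every channel,
\[
 s_n^*(M_1,\dots,M_k)\ge\Gamma_n(r_n+\eta\sqrt n\,\one)-o(1).
\]
\item[(b)] If the channel is identifiable and $\mu\cdot r_n\ge nC_\mu-O(\sqrt n)$ for some fixed $\mu\in(0,\infty)^k$, then
\[
 s_n^*(M_1,\dots,M_k)\le\Gamma_n(r_n-\eta\sqrt n\,\one)+o(1).
\]
\end{enumerate}
\end{theorem}
The arbitrarily small shift $\eta$ allows the dispersion matrix to be singular. The output states may be pure, and the optimal inputs need not be unique or have full support.

\begin{corollary}[Sum rate]\label{cor:sum}
Let the channel be identifiable, and let $\cP^*$ be the set of product inputs attaining $C=\max_pI_{[k]}(p)$. Assume that $I(X_S;X_{S^c}|B)>0$ for every $p\in\cP^*$ and every $S\ne[k]$. For $0<\eps<1$, the largest value of $\sum_i\log M_i$ among codes with error at most $\eps$ is given by \eqref{eq:intro}. Here $V_\eps$ is the minimum (if $\eps\le1/2$) or the maximum (if $\eps>1/2$) over $p\in\cP^*$ of
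\begin{equation}\label{eq:sumvar}
 \sum_xp(x)\Tr\bigl[\rho_x\bigl(\log\rho_x-\log\sigma^p_{[k]}\bigr)^2\bigr]-C^2 .
\end{equation}
\end{corollary}

The \emph{second-order region} at a rate tuple $R$ and error $\eps$ is the closure of the set of $L\in\R^k$ for which there are codes with $\log M_i\ge nR_i+\sqrt nL_i$ and error at most $\eps+o(1)$.

\begin{corollary}[Second-order region]\label{cor:region}
Let the channel be identifiable, let $\mu\in(0,\infty)^k$, and suppose that $I_\mu$ has a unique maximizer $p$. Let $R\in(0,\infty)^k$ satisfy $\mu\cdot R=C_\mu$ and $R(S)\le I_S(p)$ for all $S$. Let $\cT$ be the family of sets for which equality holds, and let $\mathcal K$ be the convex cone generated by the vectors $(I_S(p')-I_S(p))_{S\in\cT}$ with $p'\in\cP$. For $0<\eps<1$, the second-order region at $R$ is the closure of
\begin{equation}\label{eq:region}
 \Bigl\{L:\ \sup_{v\in\mathcal K}\Pr\{Z_S+v_S\ge L(S)\text{ for all }S\in\cT\}\ge1-\eps\Bigr\},
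 \qquad Z\sim N(0,V(p)).
\end{equation}
\end{corollary}
The cone accounts for small changes of the input distribution. If $p$ maximizes every $I_S$ with $S\in\cT$, then $v=0$ is optimal.

\subsection{Why the single-sender argument fails}
Both difficulties are visible with two senders.

For one sender, optimality of $p$ gives $D^p(x)\le C$ for every letter, and so bounds the information in every codeword. For two senders, optimality controls only the averages of $D^p_{\{1,2\}}(x_1,x_2)$ over one input. Individual pairs can exceed $C$. The sum of these excesses along a pair of codewords depends on the whole structure of the codebooks, and its terms need not be independent.

The second difficulty is that $K(p)$ need not be real. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. Take uniform binary inputs and
\[
 \rho_{x_1,x_2}=\mathsf X^{x_1}\mathsf Z^{x_2}\,\tfrac12\Bigl(I+\tfrac{\mathsf X+\mathsf Y+\mathsf Z}{\sqrt3}\Bigr)\,\mathsf Z^{x_2}\mathsf X^{x_1}.
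\]
At $x=(0,0)$, the operators $\log\sigma_{\{1\}}$ and $\log\sigma_{\{2\}}$ equal $c\mathsf X$ and $c\mathsf Z$ up to multiples of the identity, with $c\ne0$. Hence $\operatorname{Im}K_{\{1\},\{2\}}=-c^2/\sqrt3$. The two normalized information densities then behave like position and momentum, and they do not become jointly measurable as $n$ grows.

\subsection{Active constraints have a real covariance}
The second difficulty disappears for constraints that can be tight at the same rate tuple.

\begin{lemma}\label{lem:real}
The quantities $I_S(p)$, $K(p)$, and $J(p)$ are jointly continuous in $p$ and the channel. Suppose that $\pi_n\to\pi$ weakly and that, for every $S$,
\begin{equation}\label{eq:gaps}
 \frac{nI_S(\pi_n)-r_n(S)}{\sqrt n}\longrightarrow g_S
\end{equation}
with $g_S\in(-\infty,\infty]$. Then $K(\pi)_{S,T}$ is real whenever $g_S$ and $g_T$ are finite.
\end{lemma}
\begin{proof}
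Fix $x$ and write $\sigma=\sigma_S^p(x)$. Let $\ell_\theta(u)=\log\max\{u,\theta\}$ for $0<\theta<1$. Since $p(x)\rho_x\le\sigma$,
\[
 \bigl\|\sqrt{p(x)}\,(\log\sigma-\ell_\theta(\sigma))\sqrt{\rho_x}\bigr\|_2^2
 \le\Tr\bigl[\sigma(\log\sigma-\ell_\theta(\sigma))^2\bigr]\le d\sup_{0<u\le\theta}u\log^2u .
\]
Thus $\sqrt{p(x)}\,\iota^p_S(x)\sqrt{\rho_x}$ is a uniform limit of continuous functions. It follows that $\sqrt{p(x)}D_S^p(x)$ and $\sqrt{p_i(a)}\,\E[D_S^p(X)\mid X_i=a]$ are continuous too. These three expressions give the continuity of $I_S$, $K$, and $J$.

If $S\subseteq T$, averaging over $x_S$ gives
\[
 \operatorname{Im}K(p)_{S,T}=\operatorname{Im}\E\Tr[\rho_X\log\sigma_S\log\sigma_T]
 =\operatorname{Im}\E\Tr[(\sigma_S\log\sigma_S)\log\sigma_T]=0 .
\]
For general $S$ and $T$, independence of the inputs gives
\[
 I_S+I_T-I_{S\cup T}-I_{S\cap T}=I(X_{S\setminus T};X_{T\setminus S}\mid BX_{(S\cup T)^c})\ge0 .
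\]
Suppose that $g_S$ and $g_T$ are finite. Since $r_n$ is additive and no gap in \eqref{eq:gaps} tends to $-\infty$, the $\pi_n$-average of this expression is $O(n^{-1/2})$. It therefore vanishes for $\pi$-almost every $p$. For such $p$, Fact~\ref{fact:markov} gives
\[
 \iota_T(x)\sqrt{\rho_x}=\bigl(\iota_{S\cup T}(x)+\iota_{S\cap T}(x)-\iota_S(x)\bigr)\sqrt{\rho_x}
 \qquad\text{whenever }p(x)>0,
\]
because the logarithms of the input probabilities cancel. Every set on the right is comparable with $S$. The nested case now shows that $K(p)_{S,T}$ is real.
\end{proof}

\paragraph{Reduction to full rank.}
In Sections~\ref{sec:testing}--\ref{sec:converse} we replace $\rho_x$, at blocklength $n$, by
\begin{equation}\label{eq:perturb}
 (1-n^{-2})\rho_x+n^{-2}I/d .
\end{equation}
This changes every success probability by at most $1/n$. Uniformly in $p$, it changes $nI_S(p)$ by $o(1)$, by the continuity bound for entropy, and it changes $K(p)$ and $J(p)$ by $o(1)$, by Lemma~\ref{lem:real}. All single-letter logarithms now have norm $O(\log n)$. Limiting quantities continue to refer to the original channel.

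\section{Simultaneous testing at second order}\label{sec:testing}
We first fix the channel inputs and study only the quantum fluctuations. Let $\bx=(x^{(1)},\dots,x^{(n)})\in\cX^n$, and let $\bar p^{(1)},\dots,\bar p^{(n)}\in\cP$ be \emph{reference distributions}. Define
\begin{equation}\label{eq:block}
\begin{aligned}
 \rho(\bx)&=\bigotimes_t\rho_{x^{(t)}},&
 \sigma_S(\bx)&=\bigotimes_t\sigma_S^{\bar p^{(t)}}(x^{(t)}),\\
 D_S(\bx)&=\sum_tD_S^{\bar p^{(t)}}(x^{(t)}),&
 K(\bx)&=\frac1n\sum_tK^{\bar p^{(t)}}(x^{(t)}).
\end{aligned}
\end{equation}
The state $\rho(\bx)$ has at most $(n+1)^{d|\cX|}$ distinct eigenvalues.

\subsection{Cutting along one information density}
For full-rank states $\rho$ and $\sigma$, consider the map $\cL(\zeta)=\zeta\log\rho-(\log\sigma)\zeta$ on operators. It is self-adjoint for the Hilbert--Schmidt inner product. Given $a\in\R$, write $\zeta=\zeta^-+\zeta^+$ for the spectral components of $\zeta$ on $\{\cL\le a\}$ and $\{\cL>a\}$. The next lemma adapts Li's argument~\cite{Li} from $\sqrt\rho$ to a general operator $\zeta$.

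\begin{lemma}\label{lem:cut}
Let $\rho$ have $\nu$ distinct eigenvalues.
\begin{enumerate}
\item[(a)] If $\zeta^\dagger\zeta\le c\rho$, then $\zeta^-(\zeta^-)^\dagger\le c\nu2^a\sigma$.
\item[(b)] For every $\zeta$, there is a projector $\Theta$ with $\Theta\zeta^+=\zeta^+$ and $\Tr[\Theta\sigma]\le2^{-a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho=\sum_\lambda\lambda\Pi_\lambda$, and let $Q_\lambda$ be the spectral projector $\{\sigma\ge\lambda2^{-a}\}$. Then $\zeta^-=\sum_\lambda Q_\lambda\zeta\Pi_\lambda$. In case (a), $\|\zeta\Pi_\lambda\|^2\le c\lambda$, so
\[
 \zeta^-(\zeta^-)^\dagger=\sum_\lambda Q_\lambda\zeta\Pi_\lambda\zeta^\dagger Q_\lambda
 \le c\sum_\lambda\lambda Q_\lambda\le c\nu2^a\sigma .
\]
For (b), let $\Theta$ project onto the span of the ranges of the operators $(I-Q_\lambda)\zeta\Pi_\lambda$. Build an orthonormal basis of this span in increasing order of $\lambda$. Step $\lambda$ adds at most $\Tr\Pi_\lambda$ vectors. They lie in the range of $I-Q_\lambda$, because these ranges increase with $\lambda$. Each contributes at most $\lambda2^{-a}$ to $\Tr[\Theta\sigma]$, and $\sum_\lambda\lambda\Tr\Pi_\lambda=1$.
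\end{proof}

Let $\cL_S$ be the map associated with $\rho(\bx)$ and $\sigma_S(\bx)$. Its spectral distribution in the unit vector $\sqrt{\rho(\bx)}$ is that of a sum of $n$ independent variables, each of size $O(\log n)$, with total mean $D_S(\bx)$. Apply Lemma~\ref{lem:cut}(a) with $\zeta=\sqrt{\rho(\bx)}$ and $a=D_S(\bx)+\sqrt n\log^2n$. By Hoeffding's inequality, $\|\zeta^+\|_2$ is smaller than every inverse power of $n$. Hence, uniformly over $\bx$ and effects $\Lambda$,
\begin{equation}\label{eq:crude}
 \Tr[\Lambda\rho(\bx)]\ge\frac1{2n}\quad\Longrightarrow\quad
 \Tr[\Lambda\sigma_S(\bx)]\ge2^{-D_S(\bx)-\tO(\sqrt n)} .
\end{equation}

\subsection{Polynomials in the information densities}
Fix thresholds $a_S$ and a family $\cT$ of sets. The converse will use
\begin{equation}\label{eq:h}
 h(\bx)=\max_{0\le\Lambda\le I}\Bigl\{\Tr[\Lambda\rho(\bx)]-2^{n^{1/4}}\sum_{S\in\cT}2^{a_S}\Tr[\Lambda\sigma_S(\bx)]\Bigr\}.
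\end{equation}
Achievability will use $e_\theta(\bx)$, the minimum of $\|\zeta-\sqrt{\rho(\bx)}\|_2^2$ over operators $\zeta$ and projectors $\Theta_S$ satisfying
\begin{equation}\label{eq:feasible}
 \zeta\zeta^\dagger\le2^{n^{1/4}}\rho(\bx),\qquad
 \|(I-\Theta_S)\zeta\|_2^2\le\theta,\qquad
 \Tr[\Theta_S\sigma_S(\bx)]\le2^{-a_S}\quad\text{for all }S .
\end{equation}
The zero operators are admissible in both problems, so $h$ and $e_\theta$ take values in $[0,1]$.

\begin{proposition}[Simultaneous testing]\label{prop:test}
Consider a sequence of words and reference distributions with $K(\bx)\to K$. Suppose that $K$ is real on $\cT\times\cT$, and let $(G_S)_{S\in\cT}$ be centered Gaussian with this covariance. Suppose that $(a_S-D_S(\bx))/\sqrt n\to z_S\in\R$ for $S\in\cT$.
\begin{enumerate}
\item[(a)] We have $\limsup h(\bx)\le\Pr\{G_S\ge z_S\text{ for all }S\in\cT\}$.
\item[(b)] If also $(a_S-D_S(\bx))/\sqrt n\to-\infty$ for $S\notin\cT$, then for every $\theta>0$,
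\[
 \limsup e_\theta(\bx)\le1-\Pr\{G_S>z_S\text{ for all }S\in\cT\}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\rho=\rho(\bx)$, $\xi=\sqrt\rho$, and $F_S=(\cL_S-D_S(\bx))/\sqrt n$. The vector $\xi$ is a tensor product over the $n$ positions. The map $\sqrt nF_S$ is a sum of one-position maps, each with mean zero and norm $O(\log n)$.

\emph{Moments.}
Expand $\langle\xi,F_{S_1}\cdots F_{S_j}\xi\rangle$ as a sum over $j$-tuples of positions. A term vanishes if some position occurs exactly once. The remaining terms in which some position occurs at least three times contribute $\tO(n^{-1/2})$ in total. The pairings give Wick's formula with covariance $K(\bx)$, up to $\tO(n^{-1})$. Thus all mixed moments converge, and those with indices in $\cT$ converge to the moments of $G$.

Let $f$ be a fixed real polynomial in variables indexed by $\cT$. Put $\zeta_f=f(F)\xi$, with any fixed order inside each monomial. Then $\|\zeta_f\|_2^2\to\E f(G)^2$. For $S\in\cT$, the spectral measure of $F_S$ in $\zeta_f$ has moments tending to $\E[f(G)^2G_S^j]$. The limiting measure is determined by its moments, so the convergence is weak. Denote by $\zeta_f^{\pm,S}$ the components of $\zeta_f$ for $\cL_S$ and the threshold $a_S$. The portmanteau theorem gives
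\begin{equation}\label{eq:port}
 \limsup\|\zeta_f^{+,S}\|_2^2\le\E[f(G)^2;\,G_S\ge z_S],\qquad
 \limsup\|\zeta_f^{-,S}\|_2^2\le\E[f(G)^2;\,G_S\le z_S].
\end{equation}

\emph{Domination.}
The operator $\zeta_f$ is a sum of polynomially many terms. Each is the tensor product of an operator of norm $\tO(1)$ on at most $\deg f$ positions with $\sqrt{\rho_{x^{(t)}}}$ on the others. By \eqref{eq:perturb}, $\|\rho_x^{-1/2}\|\le n\sqrt d$. Hence $\rho^{-1/2}\zeta_f$ and $\zeta_f\rho^{-1/2}$ have polynomially bounded norm. For a constant $c=c(f)$ and large $n$, this means
\begin{equation}\label{eq:dom}
 \zeta_f\zeta_f^\dagger\le n^c\rho,\qquad \zeta_f^\dagger\zeta_f\le n^c\rho .
\end{equation}

\emph{Part (a).}
Order $\cT$, and let $A_S$ be the event that $S$ is the first set with $G_S<z_S$. Let $A_0$ be the event that there is no such set. Fix $\gamma>0$. Polynomials are dense in $L^2$ of a Gaussian measure, so we can choose $f_S$ within $L^2$-distance $\gamma$ of the indicator of $A_S$. Put $\zeta_0=\xi-\sum_{S\in\cT}\zeta_{f_S}$. Then
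\[
 \lim\|\zeta_0\|_2\le\sqrt{\Pr(A_0)}+|\cT|\gamma,\qquad \limsup\|\zeta_{f_S}^{+,S}\|_2\le\gamma .
\]
Let $\Lambda$ attain the maximum in \eqref{eq:h}. Since $h\ge0$, it satisfies $2^{a_S}\Tr[\Lambda\sigma_S(\bx)]\le2^{-n^{1/4}}$ for $S\in\cT$. By \eqref{eq:dom} and Lemma~\ref{lem:cut}(a), $\|\sqrt\Lambda\,\zeta_{f_S}^{-,S}\|_2\to0$. The triangle inequality now gives
\[
 \limsup\sqrt{h(\bx)}\le\limsup\|\sqrt\Lambda\,\xi\|_2\le\sqrt{\Pr(A_0)}+2|\cT|\gamma .
\]
Let $\gamma\to0$.

\emph{Part (b).}
Let $A$ be the event that $G_S>z_S$ for all $S\in\cT$. Choose $f$ within $L^2$-distance $\gamma<\sqrt\theta$ of its indicator, and take $\zeta=\zeta_f$. For $S\in\cT$, \eqref{eq:port} gives $\limsup\|\zeta^{-,S}\|_2\le\gamma$. For $S\notin\cT$, the norm $\|F_S\zeta\|_2$ stays bounded, so Chebyshev's inequality gives $\|\zeta^{-,S}\|_2\to0$. Lemma~\ref{lem:cut}(b) and \eqref{eq:dom} show that \eqref{eq:feasible} can be met for large $n$. Finally, $\lim\|\xi-\zeta\|_2\le\sqrt{1-\Pr(A)}+\gamma$. Let $\gamma\to0$.
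\end{proof}

\section{A central limit theorem for independent codewords}\label{sec:clt}
We now let the inputs be random. Let $\bX_1,\dots,\bX_k$ be independent random words of length $n$. The letters within a word may be dependent. Write $X^{(t)}$ for the tuple of letters at position $t$, $p^{(t)}\in\cP$ for its law, and $\bX$ for the whole input.

\subsection{Regular inputs}
Represent a word of Sender~$i$ by its indicator vector in $\R^{n|\cX_i|}$, and let $\Sigma_i$ be the covariance matrix of this vector. The Efron--Stein inequality, applied to the $k$ independent words, gives
\begin{equation}\label{eq:var}
 \Var\sum_tf_t(X^{(t)})\le\Bigl(\sum_i|\cX_i|\,\|\Sigma_i\|\Bigr)\sum_t\|f_t\|_\infty^2 .
\end{equation}

A \emph{readout} for Sender~$i$ is a classical channel $N_i$ from $\cX_i$ to a fixed finite alphabet, together with a linear map $a\mapsto\hat a$ of norm $O(1)$ satisfying $\sum_yN_i(y|x)\hat a(y)=a(x)$ for all functions $a$ on $\cX_i$. It may depend on $n$. If $\bY$ is obtained by passing every letter of $\bX_i$ through $N_i$, define the total correlation
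\begin{equation}
 \TC(\bX_i)=D\Bigl(P_{\bY}\,\Big\Vert\,\prod_tP_{Y^{(t)}}\Bigr).
\end{equation}

\begin{definition}\label{def:regular}
A sequence of independent words, with reference distributions $\bar p^{(t)}$, is \emph{regular} if the following hold for all $i$ and $S$:
\begin{enumerate}
\item[(R1)] $\|\Sigma_i\|=\tO(n^{0.1})$;
\item[(R2)] $\TC(\bX_i)=\tO(n^{0.55})$ for some readout;
\item[(R3)] $\sum_tD(p^{(t)}\Vert\bar p^{(t)})=\tO(n^{0.35})$;
\item[(R4)] $\Var\E[D_S(\bX)\mid\bX_i]=o(n)$.
\end{enumerate}
\end{definition}
The exponents are chosen for convenience.

\subsection{The interaction term}
Conditional expectations of a function of $X^{(t)}$ will mean averages over the other coordinates under $p^{(t)}$. For a function $f_t$ on $\cX$, define its interaction part by
\[
 f_t^\circ(x)=f_t(x)-\E f_t-\sum_i\bigl(\E[f_t\mid x_i]-\E f_t\bigr).
\]
The map $f_t\mapsto f_t^\circ$ is an orthogonal projection in $L^2(p^{(t)})$.

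\begin{lemma}[Gaussian interaction]\label{lem:interaction}
Assume \textup{(R1)} and \textup{(R2)}. Let $f_t$ be real functions with $\max_t\|f_t\|_\infty=\tO(1)$ and $n^{-1}\sum_t\E f_t^4=O(1)$. Put
\[
 A=\frac1{\sqrt n}\sum_tf_t^\circ(X^{(t)}),\qquad v=\frac1n\sum_t\E(f_t^\circ)^2 .
\]
Then $\E e^{\mathrm iA}-e^{-v/2}\to0$.
\end{lemma}
\begin{proof}
Write $f_t^\circ=\sum_{i=2}^ka_{i,t}$, where
\[
 a_{i,t}(x_{<i},x_i)=\E[f_t^\circ\mid x_{\le i}]-\E[f_t^\circ\mid x_{<i}].
\]
This function has mean zero in $x_i$ for fixed $x_{<i}$. It also has mean zero in $x_{<i}$ for fixed $x_i$, since $\E[f_t^\circ\mid x_i]=0$. Correspondingly, $A=\sum_iA_i$ and $v=\sum_iv_i$, where $v_i=n^{-1}\sum_t\E a_{i,t}^2$. The variables $A_i$ are orthogonal because the words are independent.

\emph{Replacing one word.}
Fix $i$, and write $a_t=a_{i,t}(X^{(t)}_{<i},\cdot)$. Let $\bY$ be the readout of $\bX_i$. By (R2) and Fact~\ref{fact:marton}, we can couple $\bY$ to a word $\bY'$ that has independent letters with the same marginals, at expected Hamming distance $\tO(n^{0.775})$. The pair $(\bY,\bY')$ is independent of $\bX_{<i}$. Define
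\[
 U=\frac1{\sqrt n}\sum_t\hat a_t(Y^{(t)}),\qquad U'=\frac1{\sqrt n}\sum_t\hat a_t(Y'^{(t)}).
\]
Given $(\bY,\bY')$, the summands of $\sqrt n(U-U')$ are mean-zero functions of $X^{(t)}_{<i}$ of size $\tO(1)$. They vanish wherever the two words agree. Hence \eqref{eq:var} and (R1) give
\begin{equation}\label{eq:coupled}
 \E|U-U'|^2=\tO(n^{0.1+0.775-1})=\tO(n^{-1/8}).
\end{equation}

Given $\bX$, the variable $U-A_i$ is a normalized sum of independent centered terms. Let $w$ be the mean of its conditional variance. Given $\bX_{<i}$, the variable $U'$ is also such a sum, and its conditional variance has mean $v_i+w$. Thus $\E U^2=\E A_i^2+w$ and $\E U'^2=v_i+w=\tO(1)$. By \eqref{eq:coupled}, $\E A_i^2=v_i+o(1)$. Summing over $i$ gives
\begin{equation}\label{eq:second}
 \E A^2=v+o(1).
\end{equation}

\emph{Bounded functions.}
Suppose that $\max_t\|f_t\|_\infty=O(1)$, so that $w=O(1)$. Both conditional variances are averages of bounded functions of $X^{(t)}$. By \eqref{eq:var}, they concentrate at their means. Expanding the characteristic functions of the independent terms to second order gives
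\[
 \E[e^{\mathrm iU}\mid\bX]=e^{\mathrm iA_i}e^{-w/2}+o(1),\qquad
 \E[e^{\mathrm iU'}\mid\bX_{<i}]=e^{-(v_i+w)/2}+o(1),
\]
with errors tending to zero in mean. Multiply both identities by $\exp(\mathrm i\sum_{j<i}A_j)$ and take expectations. The left sides agree up to $o(1)$ by \eqref{eq:coupled}. Dividing by $e^{-w/2}$ gives
\[
 \E\exp\Bigl(\mathrm i\sum_{j\le i}A_j\Bigr)=e^{-v_i/2}\,\E\exp\Bigl(\mathrm i\sum_{j<i}A_j\Bigr)+o(1).
\]
Induction on $i$ proves the claim in this case.

\emph{Truncation.}
In general, split $f_t$ according to whether $|f_t|\le b$. By the fourth-moment bound, the unbounded part has $v=O(b^{-2})$. By \eqref{eq:second}, its contribution to $A$ has $L^2$-norm $O(1/b)+o(1)$. It changes $\sqrt v$ by $O(1/b)$. Apply the bounded case and then let $b\to\infty$.
\end{proof}

\begin{proposition}\label{prop:clt}
Consider a regular sequence, and suppose that the empirical measure $\pi_n$ of $p^{(1)},\dots,p^{(n)}$ tends weakly to $\pi$. Then $K(\bX)\to K(\pi)$ in probability, and
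\[
 \Bigl(\frac{D_S(\bX)-nI_S(\pi_n)}{\sqrt n}\Bigr)_S\longrightarrow N(0,J(\pi))\quad\text{in distribution.}
\]
\end{proposition}
\begin{proof}
By (R3) and Pinsker's inequality, $n^{-1}\sum_t\|p^{(t)}-\bar p^{(t)}\|_1$ tends to zero polynomially. The two empirical measures therefore have the same limit. Moreover, in averaged single-letter moments of functions of size $\tO(1)$, we may exchange $p^{(t)}$ and $\bar p^{(t)}$ at a cost of $o(1)$. Lemma~\ref{lem:real} then gives $\E K(\bX)\to K(\pi)$, and \eqref{eq:var} gives concentration.

For any $p,\bar p\in\cP$, data processing gives
\[
 0\le\E_pD_S^{\bar p}(X)-I_S(p)=\E_pD\bigl(\sigma_S^p(X)\Vert\sigma_S^{\bar p}(X)\bigr)\le D(p\Vert\bar p).
\]
Thus $\E D_S(\bX)=nI_S(\pi_n)+o(\sqrt n)$ by (R3). The single-sender parts of $D_S(\bX)$ are negligible by (R4), so only the interaction part remains.

Operator monotonicity of the logarithm gives $0\le D_S^{\bar p}(x)\le\log(1/\bar p(x))$. This bounds the fourth moments under $\bar p^{(t)}$, and hence their average under $p^{(t)}$. Lemma~\ref{lem:interaction} therefore applies to every linear combination of the functions $D_S^{\bar p^{(t)}}$. The corresponding $v$ tends to the quadratic form of $J(\pi)$, which proves the claim.
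\end{proof}

Suppose now that $K(\pi)$ is real on $\cT\times\cT$ and that
\[
 \frac{nI_S(\pi_n)-a_S}{\sqrt n}\longrightarrow b_S\in\R\qquad(S\in\cT).
\]
By Skorokhod's theorem, the inputs can be realized so that the convergence in Proposition~\ref{prop:clt} is almost sure. Apply Proposition~\ref{prop:test} to each sample path and use Fatou's lemma. The input and output covariances add to $V(\pi)$ on $\cT\times\cT$. With $Z\sim N(0,V(\pi))$, we obtain
\begin{align}
 \limsup\E h(\bX)&\le\Pr\{Z_S+b_S\ge0\text{ for all }S\in\cT\},\label{eq:Eh}\\
 \limsup\E e_\theta(\bX)&\le1-\Pr\{Z_S+b_S>0\text{ for all }S\in\cT\}.\label{eq:Ee}
\end{align}
For \eqref{eq:Ee} we also require $(nI_S(\pi_n)-a_S)/\sqrt n\to\infty$ when $S\notin\cT$.

\section{Random coding and achievability}\label{sec:direct}
We apply the packing bound to the modified operators $\zeta\zeta^\dagger$ in \eqref{eq:feasible}. Their testing errors are arbitrarily small, so the constants in that bound have no effect. The limiting error comes entirely from their distance to the true outputs.

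\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It suffices to prove the inequality along some further subsequence of any given subsequence.

\emph{The ensemble.}
Choose a measure within $1/n$ of the supremum defining $\Gamma_n(r_n+\eta\sqrt n\one)$. By Carath\'eodory's theorem, we may assume that it has a bounded number of atoms. Divide the $n$ positions into blocks according to the weights of the atoms. In each block, round every sender's distribution to a type. Call the resulting distributions $p^{(t)}$ and their empirical measure $\pi_n$. The rounding changes $nI_S$ by $O(\log n)$ and $V$ by $o(1)$.

Let $\bX_i$ be uniform over the words having the prescribed type in each block. The method of types gives
\begin{equation}\label{eq:types}
 P_{\bX_i}\le n^{O(1)}\prod_tp_i^{(t)} .
\end{equation}
These words are regular with $\bar p^{(t)}=p^{(t)}$. Indeed, exchangeability within each block gives $\|\Sigma_i\|\le2$. With the identity readout, \eqref{eq:types} gives $\TC(\bX_i)=O(\log n)$. Finally, $\E[D_S(\bX)\mid\bX_i]$ depends only on the types and so is constant.

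Pass to a subsequence on which $\pi_n\to\pi$ and the limits $g_S$ in \eqref{eq:gaps} exist in $[-\infty,\infty]$. If some $g_S=-\infty$, the Gaussian probability tends to zero and there is nothing to prove. Otherwise, let $\cT=\{S:g_S<\infty\}$. With $Z\sim N(0,V(\pi))$,
\[
 \limsup\Gamma_n(r_n+\eta\sqrt n\one)\le\gamma:=\Pr\{Z_S+g_S\ge\eta\text{ for all }S\in\cT\}.
\]
Set $a_S=r_n(S)+\eta\sqrt n/2$. By Lemma~\ref{lem:real}, we may apply \eqref{eq:Ee}. It gives $\limsup\E e_\theta(\bX)\le1-\gamma$ for every $\theta>0$.

\emph{The decoder.}
Draw all codewords independently, those of Sender~$i$ from $P_{\bX_i}$. For every $\bx$, fix a minimizer $\zeta(\bx),\Theta_S(\bx)$ for $e_\theta(\bx)$. Let $\bx_m$ be the input for the message tuple $m$, and put
\[
 \tau_m=\zeta(\bx_m)\zeta(\bx_m)^\dagger,\qquad \Theta_{S,m}=\Theta_S(\bx_m).
\]
Since $e_\theta\le1$, we have $\Tr\tau_m\le4$. Let $(\Lambda_m)$ be the measurement from Fact~\ref{fact:packing}.

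Suppose that $S(m,\ell)=S$. Given $\bx_\ell$, the words of $\bx_m$ in $S$ are fresh samples, and its other words agree with $\bx_\ell$. Hence \eqref{eq:types} gives $\E[\rho(\bx_m)\mid\bx_\ell]\le n^{O(1)}\sigma_S(\bx_\ell)$. By \eqref{eq:feasible},
\[
 \E\Tr[\Theta_{S,\ell}\tau_m]\le n^{O(1)}2^{n^{1/4}-a_S}.
\]
For each $m$ there are at most $2^{r_n(S)}$ such $\ell$, so the last term of \eqref{eq:packing} has vanishing mean. Averaging over the codebook and the message, we get
\[
 \E\Tr[(I-\Lambda_m)\tau_m]\le\beta+o(1),\qquad \beta=4\sqrt{k\delta}+(4/\delta)^k\theta .
\]
The triangle inequality for $\|\sqrt{I-\Lambda_m}\,\cdot\,\|_2$, followed by Minkowski's inequality, now gives
\[
 \sqrt{\E\Tr[(I-\Lambda_m)\rho(\bx_m)]}\le\sqrt{\E e_\theta(\bX)}+\sqrt{\beta+o(1)} .
\]
Some codebook does at least as well as the average. Choosing first $\delta$ and then $\theta$ makes $\beta$ arbitrarily small. Thus $\liminf s_n^*\ge\gamma$.
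\end{proof}

\section{The converse}\label{sec:converse}
Throughout this section, the hypotheses of Theorem~\ref{thm:main}(b) hold. We consider a sequence of codes whose success probabilities $s_n$ are bounded away from zero. Our aim is to find a regular subcode.

Write $s(m)=\Tr[\Lambda_m\rho(\bx_m)]$. A \emph{rectangle} is a product $\cA=\prod_i\cA_i$ of nonempty sets of messages, and $s(\cA)$ is the average of $s(m)$ over it. Under a uniform message in a rectangle, the $k$ words are independent. We write $\TC(\cA_i)$ for the total correlation of the $i$th word.

Identifiability supplies the readouts. Choose $c>0$ with $c\|O_{i,a}\|\le1/2$ for all $i$ and $a$, and consider the measurement with effects
\begin{equation}\label{eq:readout}
 \frac{I\pm cO_{i,a}}{2|\cX_i|},\qquad a\in\cX_i .
\end{equation}
Its outcome law on $\rho_x$ depends only on $x_i$. These laws are linearly independent as $x_i$ varies, and all their entries are at least $1/(4|\cX_i|)$. The same holds after the perturbation \eqref{eq:perturb}, uniformly for large $n$. Thus the measurement defines a readout $N_i$.

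\subsection{The readout of a good code is nearly independent}
\begin{lemma}\label{lem:tc}
There is a rectangle $\cA$ with $s(\cA)\ge s_n$ such that, for every $i$,
\[
 \log|\cA_i|\ge\log M_i-n^{0.45},\qquad \TC(\cA_i)=\tO(n^{0.55}).
\]
\end{lemma}
\begin{proof}
\emph{Choice of rectangle.}
Let $\cA$ maximize $s(\cA)+n^{-0.45}\log|\cA|$. Comparison with the full code gives the claims about success and size. Let $P$ be uniform on $\cA$, and let $Q_0(m)=P(m)s(m)/s(\cA)$. For a subrectangle $\cB$ with $P(\cB)=w$, maximality gives $s(\cB)\le s(\cA)+n^{-0.45}\log(1/w)$. Therefore
\begin{equation}\label{eq:wring}
 Q_0(\cB)\le P(\cB)+O(n^{-0.45}).
\end{equation}
Let $Q$ be $Q_0$ conditioned on $s(m)\ge1/n$, an event of probability $1-O(1/n)$. Then $Q(m)=O(1/|\cA|)$.

Each event $\{X^{(t)}=x\}$ is a rectangle or is empty, and the same is true of each event involving only one sender's message. By \eqref{eq:wring}, the laws of $X^{(t)}$ under $P$ and $Q$ differ by $O(n^{-0.45})$ in total variation. So do the laws of each message $m_i$.

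Use the marginals $p^{(t)}$ of $P$ as reference distributions in \eqref{eq:block}, and put
\[
 \Delta_S=\sum_tI_S(p^{(t)})-r_n(S).
\]
Since $D_S$ is a sum of $n$ terms of size $O(\log n)$,
\begin{equation}\label{eq:EQ}
 \E_QD_S(\bx_m)=r_n(S)+\Delta_S+\tO(n^{0.55}).
\end{equation}

\emph{The sum constraint is nearly tight.}
The state $\sigma_S(\bx_m)$ does not depend on $m_S$. Hence
\begin{equation}\label{eq:meta}
 \frac1{|\cA|}\sum_{m\in\cA}\Tr[\Lambda_m\sigma_S(\bx_m)]\le\prod_{i\in S}\frac1{|\cA_i|}.
\end{equation}
Together with \eqref{eq:crude}, this gives $\E_Q2^{-D_S(\bx_m)}\le2^{-r_n(S)+\tO(\sqrt n)}$. Jensen's inequality and \eqref{eq:EQ} then give $\Delta_S\ge-\tO(n^{0.55})$ for every $S$. On the other hand, with $\Delta_\varnothing=0$, the definition \eqref{eq:Cmu} gives
\[
 \int_0^\infty\Delta_{\{i:\,\mu_i>u\}}\,du\le nC_\mu-\mu\cdot r_n+o(1)\le O(\sqrt n).
\]
The level set equals $[k]$ for $u<\min_i\mu_i$. Since the weights are strictly positive,
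\begin{equation}\label{eq:tight}
 \Delta_{[k]}\le\tO(n^{0.55}).
\end{equation}

\emph{Correlation would waste rate.}
Fix $i$. Let $P_\bY$ be the law of its readout under $P$, and let $q$ be the product of the marginals of $P_\bY$. Then $q$ is also the outcome law when \eqref{eq:readout} is measured at every position of $\sigma_{[k]}$, a state that does not depend on the message.

Put $F=\log(P_\bY/q)$ and $\kappa(m_i)=\E[F(\bY)\mid m_i]$, so that $\E_P\kappa=\TC(\cA_i)$. The readout probabilities are bounded below. Hence $|F|=O(n)$, and changing one letter changes $F$ by $O(1)$.

For an integer $j$, let $E_j$ be the effect on $B^n$ of the event $\{F>j\}$. Then $\Tr[E_j\sigma_{[k]}]=q\{F>j\}\le2^{-j}$. Set $j(m)=\lfloor\kappa(m_i)-\sqrt n\log n\rfloor$. By McDiarmid's inequality, $1-\Tr[E_{j(m)}\rho(\bx_m)]$ is smaller than every inverse power of $n$. By gentle measurement, the effects
\[
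 \Lambda_m'=E_{j(m)}^{1/2}\,\Lambda_m\,E_{j(m)}^{1/2}
\]
satisfy $\Tr[\Lambda'_m\rho(\bx_m)]\ge1/(2n)$ on the support of $Q$, for large $n$.

The index $j(m)$ takes $O(n)$ values. Grouping the messages by this value gives
\[
 \sum_{m\in\cA}2^{j(m)}\Tr[\Lambda'_m\sigma_{[k]}]\le\sum_j2^j\Tr[E_j\sigma_{[k]}]=O(n).
\]
Using \eqref{eq:crude} again, we obtain $\E_Q2^{j(m)-D_{[k]}(\bx_m)}\le2^{-r_n([k])+\tO(\sqrt n)}$. Jensen's inequality, \eqref{eq:EQ}, and \eqref{eq:tight} give $\E_Q\kappa\le\tO(n^{0.55})$. Finally, $\kappa$ is a function of $m_i$ of size $O(n)$. Replacing $Q$ by $P$ therefore changes its mean by $O(n^{0.55})$.
\end{proof}

\subsection{Extracting a regular subcode}
Lemma~\ref{lem:tc} limits how far the single-letter marginals can move when a codebook is subdivided. This lets us remove all large covariance eigenvalues while discarding only $o(\sqrt n)$ message bits.

\begin{proposition}\label{prop:regular}
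There are a rectangle $\cC$ and reference distributions such that the words of $\cC$ are regular, $s(\cC)\ge s_n-o(1)$, and $\log|\cC_i|\ge\log M_i-\tO(n^{0.45})$ for every $i$.
\end{proposition}
\begin{proof}
We use the following selection rule twice. Partition each side of a rectangle into cells, and choose a product cell with probability proportional to its size. Suppose that we are given a bounded number of nonnegative functions of the cell. By Markov's inequality, they are all at most $\log n$ times their means, except with probability $o(1)$. Some product cell therefore satisfies these bounds and loses at most $o(1)$ in success probability.

\emph{A potential.}
Fix a sender. For a set $\cB$ of its messages, let $p_\cB^{(t)}$ be the law of the $t$th letter under a uniform message in $\cB$. Define
\[
 \Psi(\cB)=\sum_t\bigl(\|p_\cB^{(t)}\|_2^2-n^{-1/4}H(p_\cB^{(t)})\bigr).
\]
If $\cB'$ is the random cell of a partition of $\cB$, the \emph{gain} of the partition is
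\begin{equation}\label{eq:gain}
 \E\Psi(\cB')-\Psi(\cB)=\E\sum_t\Bigl(\|p_{\cB'}^{(t)}-p_\cB^{(t)}\|_2^2+n^{-1/4}D(p_{\cB'}^{(t)}\Vert p_\cB^{(t)})\Bigr)\ge0 .
\end{equation}
Gains add in expectation under refinement. Let $\gamma(\cB)$ be the largest gain of a partition into at most $n^{2^{k+1}}$ cells.

For a partition into at most $2^b$ cells, $\E\log(|\cB|/|\cB'|)\le b$. The chain rule for relative entropy also gives
\begin{equation}\label{eq:chain}
 \E\TC(\cB')+\E\sum_tD\bigl(N_ip_{\cB'}^{(t)}\Vert N_ip_\cB^{(t)}\bigr)=\TC(\cB)+I(\cB';\bY)\le\TC(\cB)+b .
\end{equation}

\emph{First subdivision.}
Start from the set $\cA_i$ of Lemma~\ref{lem:tc}. Split every current cell by a partition attaining $\gamma$, and repeat for $\lceil n^{0.45}\rceil$ rounds. All the resulting partitions have $b=\tO(n^{0.45})$.

By \eqref{eq:chain}, Pinsker's inequality, and the bounded inverse of the readout, the quadratic part of the total gain is $\tO(n^{0.55})$. For the entropy part, use
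\[
 |H(p)-H(p')|=O\bigl((\|p-p'\|_2+1/n)\log n\bigr)
\]
and the Cauchy--Schwarz inequality. They bound that part by $n^{-1/4}\,\tO(n^{0.775})=\tO(n^{0.525})$.

The total gain is thus $\tO(n^{0.55})$. At the start of some round, the random cell therefore satisfies $\E\gamma=\tO(n^{0.1})$. Use such a partition for each sender and apply the selection rule. We obtain a rectangle $\cB$ with $s(\cB)\ge s_n-o(1)$ and
\begin{equation}\label{eq:B}
 \gamma(\cB_i)=\tO(n^{0.1}),\qquad \TC(\cB_i)=\tO(n^{0.55}),\qquad \log\frac{M_i}{|\cB_i|}=\tO(n^{0.45}).
\end{equation}
Its single-letter marginals will be the reference distributions $\bar p^{(t)}$.

\emph{Second subdivision.}
Let $\ell_{i,S}(\bX_i)=\E[D_S(\bX)\mid\bX_i]$, computed under the uniform law on $\cB$. These functions take values between $0$ and $O(n\log n)$. Partition $\cB_i$ according to the integer parts of all the $\ell_{i,S}$. For large $n$, this gives at most $n^{2^{k+1}-2}$ cells. By \eqref{eq:gain}, the random cell $\cC_i$ satisfies
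\[
 \E\sum_tD\bigl(p^{(t)}_{\cC_i}\Vert\bar p_i^{(t)}\bigr)\le n^{1/4}\gamma(\cB_i)=\tO(n^{0.35}).
\]

Let $\Sigma_i$ be the covariance matrix within $\cC_i$. To bound it, consider splitting each cell once more, according to the integer part of the inner product of the indicator vector with a top unit eigenvector of $\Sigma_i$. This makes at most $2\sqrt n+2$ subcells, and within each the inner product has variance at most one. By the law of total variance, the split has gain at least $\|\Sigma_i\|-1$. The two splits together are admissible in the definition of $\gamma(\cB_i)$, so
\[
 \E\|\Sigma_i\|\le1+\gamma(\cB_i)=\tO(n^{0.1}).
\]
Apply the selection rule to the cells $\cC_i$, using \eqref{eq:chain} for their total correlation. We obtain a rectangle $\cC$ with the stated size and success probability that satisfies (R1)--(R3).

It remains to check (R4). Let $p^{(t)}$ be the marginals of $\cC$. Under the uniform law on $\cC$,
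\[
 \E[D_S(\bX)\mid\bX_i]=\ell_{i,S}(\bX_i)+\sum_tf_t(X_i^{(t)}),\qquad
 \|f_t\|_\infty\le O(\log n)\,\|p^{(t)}-\bar p^{(t)}\|_1 .
\]
The first term varies by less than one on $\cC_i$. By \eqref{eq:var}, (R1), (R3), and Pinsker's inequality, the second has variance $\tO(n^{0.45})$.
\end{proof}

\subsection{Completing the converse}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take optimal codes. As before, it suffices to work along a further subsequence of any given subsequence. The claim is trivial if $s_n\to0$, so assume that $s_n$ has a positive limit.

Let $\cC$ be the rectangle from Proposition~\ref{prop:regular}, and let $\pi_n$ be the empirical measure of its marginals. We may assume that $\pi_n\to\pi$ and that the limits $g_S$ in \eqref{eq:gaps} exist in $[-\infty,\infty]$. Let $Z\sim N(0,V(\pi))$.

Let $\cT$ be any family on which $K(\pi)$ is real, and let $b_S>g_S$ be real numbers for $S\in\cT$. Set $a_S=nI_S(\pi_n)-b_S\sqrt n$. Insert $\Lambda_m$ into \eqref{eq:h} and average over $\cC$. Inequality \eqref{eq:meta} holds for every rectangle, so
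\[
 s(\cC)\le\E h(\bX)+\sum_{S\in\cT}2^{a_S-r_n(S)+\tO(n^{0.45})}=\E h(\bX)+o(1).
\]
By \eqref{eq:Eh},
\begin{equation}\label{eq:final}
 \lim s_n\le\Pr\{Z_S+b_S\ge0\text{ for all }S\in\cT\}.
\end{equation}

If some $g_S$ were $-\infty$, we could take $\cT=\{S\}$ and let $b_S\to-\infty$. This would contradict $\lim s_n>0$. Lemma~\ref{lem:real} therefore allows the choice $\cT=\{S:g_S<\infty\}$, with $b_S=g_S+\eta/2$.

Now use $\pi_n$ in the definition \eqref{eq:Gamma}. We have $V(\pi_n)\to V(\pi)$, and the constraints outside $\cT$ hold with probability tending to one. Hence $\liminf\Gamma_n(r_n-\eta\sqrt n\one)$ is at least the right side of \eqref{eq:final}.
\end{proof}

\section{Sum rates, corners, and coherent states}\label{sec:cor}
The corollaries follow by evaluating the supremum in \eqref{eq:Gamma} near an optimal input.

\subsection{The sum rate}
\begin{proof}[Proof of Corollary~\ref{cor:sum}]
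Let $p\in\cP^*$. Differentiating $I_{[k]}$ with respect to $p_i$, within its support, shows that $\E[D_{[k]}^p(X)\mid X_i]=C$ almost surely. Thus $V(p)_{[k],[k]}$ equals \eqref{eq:sumvar}.

For achievability, choose $p\in\cP^*$ attaining $V_\eps$. Let $R$ be the average of its $k!$ successive-decoding rate tuples. Each of these satisfies all the constraints and has sum $C$. For $S\ne[k]$, an order that decodes $S$ first gives it total rate
\[
 I_{[k]}-I_{S^c}=I_S-I(X_S;X_{S^c}|B)<I_S .
\]
Hence $R(S)<I_S(p)\le C$ for all $S\ne[k]$, and in particular every $R_i$ is positive.

For $L<\sqrt{V_\eps}\,\Phi^{-1}(\eps)$, take $M_i=\lceil2^{nR_i+\sqrt nL/k}\rceil$. Only the sum constraint matters in \eqref{eq:Gamma}. Theorem~\ref{thm:main}(a), with $\eta$ small, gives error below $\eps$ for large $n$.

Conversely, suppose that $r_n([k])\ge nC+L\sqrt n$ with error at most $\eps$ along a subsequence. Apply Theorem~\ref{thm:main}(b) with $\mu=\one$. It gives measures $\pi_n$ whose Gaussian success probabilities are at least $1-\eps-o(1)$. This forces $I_{[k]}(\pi_n)\to C$, so any weak limit $\pi$ is supported on $\cP^*$. Since $I_{[k]}(\pi_n)\le C$, we get
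\[
 L-k\eta\le\sqrt{V(\pi)_{[k],[k]}}\;\Phi^{-1}(\eps)\le\sqrt{V_\eps}\,\Phi^{-1}(\eps).
\]
Let $\eta\to0$.
\end{proof}

\subsection{The region at a boundary point}
\begin{proof}[Proof of Corollary~\ref{cor:region}]
Let $g(L)$ be the supremum in \eqref{eq:region}. We claim that, for every $\eta>0$,
\begin{equation}\label{eq:sandwich}
 g(L+\eta\one)-o(1)\le\Gamma_n(nR+\sqrt nL)\le g(L-\eta\one)+o(1).
\end{equation}

Every $v\in\mathcal K$ has the form $v_S=c(I_S(\pi')-I_S(p))$ for some $c\ge0$ and some measure $\pi'$. Let $\pi_n$ give weight $c/\sqrt n$ to $\pi'$ and the remaining weight to $p$. Then $nI_S(\pi_n)=nR(S)+\sqrt nv_S$ for $S\in\cT$, and $V(\pi_n)\to V(p)$. The other constraints have slack of order $n$. This proves the first inequality.

For the second, consider measures $\pi_n$ whose Gaussian success probabilities stay away from zero. They satisfy $I_S(\pi_n)\ge R(S)-O(n^{-1/2})$ for all $S$, so the average of $I_\mu$ tends to $C_\mu$. By uniqueness, $\pi_n$ tends to the point mass at $p$, and $V(\pi_n)\to V(p)$. The vector $(\sqrt n(I_S(\pi_n)-I_S(p)))_{S\in\cT}$ lies in $\mathcal K$. Coupling the Gaussians so that their difference tends to zero proves the second inequality.

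Now combine \eqref{eq:sandwich} with Theorem~\ref{thm:main}, noting that $\Gamma_n$ is nonincreasing in each coordinate. If $g(L)\ge1-\eps$, then $L-\eta\one$ is achievable for every $\eta>0$. If $L$ is achievable, then $g(L-\eta\one)\ge1-\eps$ for every $\eta>0$. The two closures therefore agree.
\end{proof}

\subsection{Finite coherent-state constellations}
Consider the passive $k$-port splitter of~\cite[Section~9]{Wilde}. Sender~$i$ chooses an amplitude $z_i$ from a fixed finite constellation, with no further cost constraint. The receiver obtains the coherent state of amplitude $\sum_iu_iz_i$. These outputs span a finite-dimensional space.

If distinct input tuples give distinct amplitudes, the output states are linearly independent. Both parts of Theorem~\ref{thm:main} then apply, the second under its condition on the rates. Since the outputs are pure, \eqref{eq:sumvar} becomes $\sum_j\lambda_j(-\log\lambda_j-C)^2$, where the $\lambda_j$ are the nonzero eigenvalues of the average output state.

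\section{Relation to earlier approaches and scope}\label{sec:relation}

\subsection{The quantum ingredients}
The decoder is Wilde's compressed pretty-good measurement~\cite{Wilde}, which builds on Sen's tilting~\cite{Sen}. It matters here that his bound holds for arbitrary states with arbitrary weights. The operators $\zeta\zeta^\dagger$ are not product states and are not outputs of the channel.

Lemma~\ref{lem:cut}(b) is Li's orthogonalization argument~\cite{Li}. The moment calculation in Proposition~\ref{prop:test} is the algebraic central limit theorem of Giri and von Waldenfels~\cite{GvW}. Bounding a superposition of vectors that differ from a product vector at few positions is familiar from Renner's almost-product states~\cite{Renner}. Our use of a polynomial combines these ideas, so that one modification of the state serves every error pattern.

The imaginary part of $K$ is a form of the modular commutator of Kim, Shi, Kato, and Albert, who observed that it vanishes on Markov states~\cite{KSKA}. Lemma~\ref{lem:real} combines this fact with the standard uncrossing of tight polymatroid constraints.

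\subsection{Classical second-order results}
For commuting outputs and two senders, \eqref{eq:V} is the constant-composition dispersion matrix of Scarlett, Martinez, and Guill\'en i F\`abregas~\cite{SMG}. Theorem~\ref{thm:main}(a) is the quantum counterpart of their inner bound. The need for tangent directions in a second-order region was identified by Scarlett and Tan~\cite{ST}.

The closest converses are~\cite{Tan,WSR}. Both prove a Gaussian approximation for the interaction between two classical codebooks, and that strategy is theirs. They concern the corners of the Gaussian channel and the maximum weighted sum rate of discrete channels. Our theorem treats noncommuting outputs, any fixed number of senders, and the joint behavior of all active constraints. It does not contain their results, because it assumes finite alphabets and identifiability.

The choice of rectangle in Lemma~\ref{lem:tc} is a version of the wringing method of Dueck and Ahlswede; see~\cite{Ahlswede,Kosut}. Polyanskiy and Verd\'u showed that the output of a good single-sender code is close to a product law~\cite{PV}. Subdividing a measure to reduce its covariance is also an established technique; see Eldan~\cite{Eldan}.

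\subsection{Limitations of the statement}
Identifiability enters only through the readout \eqref{eq:readout}. It excludes, for example, the binary adder channel and a balanced beamsplitter whose senders use the same nontrivial constellation. We prove achievability for those channels but no matching converse.

Strictly positive weights are used in \eqref{eq:tight}. Our converse does not cover boundary points at which every supporting weight vector has a zero entry.

The error is averaged over messages, and the number of senders is fixed. We give no rate of convergence for the $o(\sqrt n)$ remainder and no efficient implementation of the decoder.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of contributions}
For identifiable classical--quantum multiple-access channels, constant-composition codebooks with time sharing and one joint measurement are optimal to order $\sqrt n$ at every boundary point supported by strictly positive weights. The answer is an ordinary Gaussian probability, although the information densities do not commute. Their mean commutators vanish for constraints that are active together, and every near-optimal code with nonvanishing success probability has a large subcode that fluctuates like a random one.

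\subsection{Future directions}
\paragraph{Channels that hide the senders.}
Proposition~\ref{prop:test} does not use identifiability. What is missing for other channels is a description of the joint law of the sums $D_S(\bX)$ in a good code.

\paragraph{Third-order terms.}
Letting the degree of the polynomial grow with $n$ would make the testing argument quantitative. A logarithmic remainder would also require a much cheaper way to extract the subcode.

\paragraph{Noncommuting active constraints.}
Lemma~\ref{lem:real} uses both submodularity and the additivity of message lengths. In a network without this structure, the imaginary part of $K$ might affect the second-order region.

\end{document}
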